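# The Largest Reparametrization-Invariant Event Market on [0, 1] with Bounded Loss

Claude

*Autonomous unpublished manuscript*

We ask which events a cost function market maker on $[0,1]$ can trade with bounded worst-case loss. Traders hold finite portfolios from an algebra of Borel events containing the intervals. The market maker must be incentive compatible and must always quote prices given by a countably additive probability measure. For algebras invariant under increasing reparametrizations of $[0,1]$, we show that bounded loss is possible if and only if every nonempty event of Lebesgue measure zero has an isolated point. There is a largest such algebra, and one explicit cost function serves it with loss at most 2. Without assuming invariance, we also show that a market maker trading all closed null sets has beliefs with densities with respect to a single measure, and therefore has unbounded loss.

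Additional Key Words and Phrases: Automated market makers, prediction markets, scattered sets

## 1. INTRODUCTION

The designer of a prediction market must decide which bets to offer and how much money to put at risk. With finitely many outcomes, a finite subsidy pays for bets on every event. With a continuum of outcomes the two decisions conflict. Gao and Chen [2010] proved an impossibility theorem for bounded loss on $[0,1]$. Chen, Ruberry, and Wortman Vaughan [2013] traced it to the assumption that market beliefs have densities, and by allowing point masses they obtained a bounded-loss market for all intervals, including single points.

How far beyond intervals can such a market go? A trader might want to bet that the outcome lies in a given sequence, that it is rational, or that some continuous function of it is nonnegative. Chen et al. characterize cost functions on a given Banach space of portfolios. They do not determine which spaces carry one with bounded loss, and finite portfolios of bets on events do not form a Banach space.

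We answer the question for menus of Borel events that contain the intervals, are closed under Boolean operations, and do not depend on the scale used to measure the outcome. The last condition means invariance under increasing homeomorphisms of $[0,1]$, and we call such menus *ordinal*. We keep the requirements of Chen et al.: prices exist, agree with a probability measure, and reward truthful trading.

An ordinal menu admits bounded loss exactly when each of its nonempty null events has an isolated point (Theorem 1). There is a largest such menu. It contains, for example, the set of midpoints of the gaps of the Cantor set. No ordinal menu with bounded loss can contain the set of endpoints of those gaps, or the Cantor set itself.

The characterization rests on three results.

- If all closed null sets are traded, then all market beliefs have densities with respect to one measure, which may depend on the market maker (Theorem 2). For these markets, a form of the density assumption follows from the economic properties.
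- If all reparametrizations of one nonempty countable set without isolated points are traded, then bets on all but countably many outcomes are free (Theorem 3).
- One cost function has bounded loss on every menu whose null events are scattered, meaning that each of their nonempty subsets has an isolated point (Theorem 4).

The main difficulty in the last result is that probability can escape from an infinite set of atoms toward its limit points, of which there may be uncountably many. We prevent this with a regularizer that gives each dyadic interval a quota of atomic mass.

**Other Related Work.** Cost functions for finitely many securities were characterized by Abernethy et al. [2013]. Dudík et al. [2021] obtained constant loss for intervals with dyadic endpoints by combining markets at many resolutions. Our regularizer borrows their summable weighting of dyadic intervals, and it borrows the separate treatment of densities and atoms from Chen et al. [2013]. Hossain et al. [2024] relate the structure of a set system to the time needed to run a market on it. Our concern is whether a market exists.

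The closest mathematical work is on smooth renorming, which for spaces of bounded functions goes back to Day [1955]. Dantas et al. [2020] showed that the finitely valued sequences carry an equivalent analytic norm, while a certain dense subspace of the countably supported bounded functions on $\omega_1$ carries no Gâteaux smooth one. Their results lead one to expect success for the subsets of a fixed countable set, and failure for the menu of all Borel sets. Our construction handles all scattered sets simultaneously. Our impossibility results apply to menus that need not contain all countable subsets of any uncountable set. The exhaustion step in Theorem 2 is in the spirit of this literature.

For convex risk measures, attainment in the dual representation implies weak compactness [Jouini et al. 2006; Owari 2014]. Those results start from a reference measure and use all bounded payoffs. Theorem 2 produces the reference measure and uses only finite portfolios.

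**Organization.** Section 2 defines the markets we study. Section 3 states the characterization and proves the two impossibility results. Section 4 constructs the market maker. Two supporting lemmas are proved in the appendix.

## 2. THE ECONOMICS OF MARKETS FOR EVENTS

### 2.1. Menus and Market Makers

Let $\Omega=[0,1]$ and let $\lambda$ be Lebesgue measure. "Null" refers to $\lambda$ unless another measure is named. All measures are countably additive.

A *menu* $\mathcal A$ is an algebra of Borel subsets of $\Omega$ that contains every interval and every singleton. Its *portfolios* form the linear span $B(\mathcal A)$ of the indicators $\mathbf 1_E$, $E\in\mathcal A$. A cost function $C:B(\mathcal A)\to\mathbb R$ charges $C(\ell+b)-C(\ell)$ for portfolio $b$ at liability $\ell$. The market opens at liability $0$, and we normalize $C(0)=0$.

We call $C$ a *market maker* for $\mathcal A$ if it has the following three properties, taken from Chen et al. [2013].

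**Property 1 (Existence of Prices).** *For all $\ell,b\in B(\mathcal A)$, the two-sided limit $\nabla C(\ell;b)=\lim_{\tau\to0}(C(\ell+\tau b)-C(\ell))/\tau$ exists.*

**Property 2 (Feasibility).** *For each $\ell$ there is a Borel probability measure $p_\ell$ with $\nabla C(\ell;b)=\int b\,dp_\ell$ for all $b\in B(\mathcal A)$.*

The *market belief* $p_\ell$ is unique, since intervals are on the menu.

**Property 3 (Incentive Compatibility).** *A trader with belief $p_\ell$ maximizes expected profit by moving the market to $\ell$. Equivalently,*
$$C(\ell')\ \ge\ C(\ell)+\int(\ell'-\ell)\,dp_\ell\qquad\text{for all }\ell,\ell'\in B(\mathcal A).\tag{1}$$

This is their $P$-incentive compatibility, with $P$ the set of all market beliefs. Strictness is automatic: if $\ell'$ is another optimal liability, the first-order condition gives $p_{\ell'}=p_\ell$.

**Property 4 (Bounded Loss).** *The worst-case loss $\sup_{\ell,\omega}\,(\ell(\omega)-C(\ell))$ is finite.*

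### 2.2. Free Events and Expressiveness

Call $E\in\mathcal A$ *free* if $C(t\mathbf 1_E)=0$ for every positive integer $t$. A nonempty free event makes the loss unbounded.

**Lemma 1 (Basic Consequences).** *Let $C$ be a market maker for $\mathcal A$, and let $E\in\mathcal A$.*

*(a) $C$ is nondecreasing, and $0\le C(t\mathbf 1_E)\le t\,p_{t\mathbf 1_E}(E)$ for $t>0$.*

*(b) $E$ is free if and only if $p_\ell(E)=0$ for all $\ell$.*

*(c) If $\ell_n\le\ell$ and $C(\ell_n)\to C(\ell)$, then $p_{\ell_n}(E)\to p_\ell(E)$.*

*(d) Suppose the loss is bounded. For every partition of $\Omega$ into nonempty $E_1,\dots,E_n\in\mathcal A$ and every strictly positive probability vector $\pi$, some $\ell$ has $p_\ell(E_i)=\pi_i$ for all $i$.*

By (d), bounded loss already lets traders express any interior forecast over any finite partition on the menu. We therefore impose no separate expressiveness property.

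### 2.3. Ordinal Menus

A *reparametrization* is an increasing homeomorphism $h:\Omega\to\Omega$. A menu is *ordinal* if $h(E)\in\mathcal A$ for all $E\in\mathcal A$ and all reparametrizations $h$. The finite unions of intervals form the smallest ordinal menu, and the Borel sets form the largest. Invariance is required only of the menu, never of the cost function.

## 3. CHARACTERIZING ORDINAL MENUS WITH BOUNDED LOSS

### 3.1. Scattered Sets: Mathematical Background

A set is *scattered* if each of its nonempty subsets has an isolated point. A *Cantor set* is a nonempty closed nowhere dense set without isolated points. A *copy of the rationals* is a nonempty countable set without isolated points. We use the following standard facts; see Kechris [1995] for background.

**Fact 1 (Subsets of the Interval).**

*(a) Scattered sets are countable, and countable closed sets are scattered. Subsets and finite unions of scattered sets are scattered.*

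*(b) Every uncountable Borel set contains a Cantor set.*

*(c) If $E$ is Borel, every nonempty open interval has a nonempty open subinterval in which $E$ is meager or comeager.*

*(d) Any two Cantor sets in $(0,1)$ are related by a reparametrization. Every closed nowhere dense subset of $[1/3,2/3]$ lies in such a Cantor set.*

Call a set *tame* if it has the form $A\triangle S$, where $A$ has countable boundary and $S$ is scattered. Sets with countable boundary form an algebra, so by Fact 1(a) the tame sets form an ordinal menu $\mathcal T$.

Every null tame set is scattered. Indeed, if $A\triangle S$ is null then $A$ has empty interior, so $A$ lies in the countable closed set $\partial A$.

### 3.2. A Topological Characterization

**Theorem 1 (Ordinal Menu Characterization).** *For an ordinal menu $\mathcal A$, the following are equivalent:*

*(i) some market maker for $\mathcal A$ has bounded loss;*

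*(ii) $\mathcal A$ contains no Cantor set and no copy of the rationals;*

*(iii) $\mathcal A\subseteq\mathcal T$;*

*(iv) every nonempty null event in $\mathcal A$ has an isolated point.*

*In particular, $\mathcal T$ is the largest ordinal menu that admits bounded loss.*

The topological part of the proof is the following lemma.

**Lemma 2 (Two Obstructions).** *Let $\mathcal A$ be an ordinal menu.*

*(a) If $\mathcal A$ contains a Cantor set, it contains every closed nowhere dense subset of $[1/3,2/3]$.*

*(b) If $\mathcal A\not\subseteq\mathcal T$, it contains a Cantor set or a copy of the rationals.*

*Proof of Theorem 1.* We use Theorems 2–4 below. If $\mathcal A$ contains a Cantor set, then Lemma 2(a) and Theorem 2 with $X=[1/3,2/3]$ rule out bounded loss. If it contains a copy of the rationals, Theorem 3 does so. Thus (i) implies (ii).

Lemma 2(b) shows that (ii) implies (iii). Under (iii), null events are scattered. This gives (iv), and it gives (i) by Theorem 4.

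Finally, (iv) implies (ii). A copy of the rationals is null, and by Lemma 2(a) an ordinal menu containing a Cantor set contains a null one. $\square$

### 3.3. Closed Events Force Densities

The next theorem does not assume that the menu is ordinal.

**Theorem 2 (Densities).** *Let $X\subseteq\Omega$ be closed, and let $C$ be a market maker for a menu containing every closed null subset of $X$. There is a Borel probability measure $\nu$ such that, for every $\ell$, the restriction of $p_\ell$ to $X$ is absolutely continuous with respect to $\nu$. In particular, all but countably many singletons in $X$ are free.*

*Proof.* Let $\mathcal U$ be the countable family of finite unions of relatively open subintervals of $\Omega$ with rational endpoints. For a finite Borel measure $\nu\gg\lambda$, a positive integer $t$, and $U\in\mathcal U$, put
$$S_\nu(t,U)=\sup\{C(t\mathbf 1_F):\ F\subseteq U\cap X\text{ compact},\ \nu(F)=0\}\in[0,t].$$
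Let $S(t,U)=\inf_\nu S_\nu(t,U)$. If $\nu'\gg\nu$, then $S_{\nu'}\le S_\nu$.

For each of the countably many pairs $(t,U)$, take a minimizing sequence of probability measures. Let $\nu$ be a mixture of all of them with positive weights. Then
$$S_{\nu'}(t,U)=S(t,U)\quad\text{for all }t,\ U,\text{ and finite }\nu'\gg\nu.\tag{2}$$

It suffices to show that $S(t,\Omega)=0$ for every $t$. In that case every compact $\nu$-null subset of $X$ is free, and Lemma 1(b) and inner regularity of $p_\ell$ give absolute continuity. The last assertion follows because $\nu$ has countably many atoms.

Suppose instead that $\epsilon=S(t,\Omega)>0$. Starting from $U_1=\Omega$, we choose sets $F_n$ and $U_{n+1}$ inductively, writing $p_n=p_{t\mathbf 1_{F_n}}$. By (2), there is a compact $F_n\subseteq U_n\cap X$ with
$$(\nu+p_1+\dots+p_{n-1})(F_n)=0,\qquad C(t\mathbf 1_{F_n})\ge S(t,U_n)-\frac{\epsilon}{2n}.$$
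The set $F_1\cup\dots\cup F_n$ is a compact $\nu$-null subset of $U_n$. Choose $U_{n+1}\in\mathcal U$ containing it, with $\overline{U_{n+1}}\subseteq U_n$ and $\nu(U_{n+1})<1/n$.

The set $F=X\cap\bigcap_nU_n$ is compact, is $\nu$-null, and contains every $F_n$. Hence
$$C(t\mathbf 1_{F_n})\le C(t\mathbf 1_F)\le S(t,U_n)\le C(t\mathbf 1_{F_n})+\frac{\epsilon}{2n}.$$
So $C(t\mathbf 1_{F_n})$ converges to $\gamma=C(t\mathbf 1_F)$, and $\gamma\ge C(t\mathbf 1_{F_1})\ge\epsilon/2$.

Let $p=p_{t\mathbf 1_F}$. Every relatively open subset $W$ of $F$ is on the menu, so $p_n(W)\to p(W)$ by Lemma 1(c). Outer regularity of $p$ then gives
$$\limsup_n p_n(G)\le p(G)\quad\text{for every Borel }G\subseteq F.$$

The sets $D_n=F_n\setminus\bigcup_{j>n}F_j$ are pairwise disjoint. By construction and Lemma 1(a),
$$p_n(D_n)=p_n(F_n)\ge C(t\mathbf 1_{F_n})/t.$$
It follows that $p(\bigcup_{n\ge N}D_n)\ge\gamma/t$ for every $N$. These unions decrease to the empty set, contradicting countable additivity. $\square$

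Offering more portfolios cannot restore bounded loss, because Properties 1–4 survive restriction to a subspace. In particular, no complete market on $[0,1]$ has all four.

### 3.4. Copies of the Rationals

For the second obstruction, we place the set so that every finite part of it can be replaced by a disjoint finite part of almost the same cost. No single point can then have a positive price.

**Theorem 3 (Countable Events).** *Let $Q\subseteq\Omega$ be a copy of the rationals, and let $C$ be a market maker for a menu containing $h(Q)$ for every reparametrization $h$. Then all but countably many singletons are free.*

*Proof.* After deleting $0$ and $1$, we may assume $Q\subseteq(0,1)$. Fix a positive integer $t$ and write $\phi(A)=C(t\mathbf 1_A)$. It suffices to show that $\phi(\{x\})=0$ for all but countably many $x$.

*Part 1: Generic points.* Let $r$ be rational, $A\subseteq(0,1)$ finite, and $\mathbf J$ a finite list of open subintervals of $(0,1)$ with rational endpoints. We define when $(A;\mathbf J)$ is *$r$-good* by induction on the length of the list. For the empty list, it means $\phi(A)>r$. The pair $(A;J,\mathbf J)$ is $r$-good if $J$ contains uncountably many points of
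$$Y(A,\mathbf J,r)=\{y\in(0,1):(A\cup\{y\};\mathbf J)\text{ is }r\text{-good}\}.$$

Call $x\in(0,1)$ *generic over $A$* if, whenever $x\in Y(A,\mathbf J,r)$, that set has uncountably many points in both $(x-\delta,x)$ and $(x,x+\delta)$ for every $\delta>0$.

For each $A$, all but countably many points are generic. To see this, fix one of the countably many sets $Y=Y(A,\mathbf J,r)$. Let $O$ be the union of the rational open intervals that meet $Y$ in a countable set. A point of $Y$ violating the condition either lies in the countable set $Y\cap O$ or is an endpoint of a component of $O$.

*Part 2: Placing $Q$.* Let $x^*$ be generic over $\emptyset$, and let $D\supseteq Q$ be a countable dense subset of $(0,1)$. We build a strictly increasing map $h:D\to(0,1)$ by the back-and-forth method. Begin by sending a point of $Q$ to $x^*$. Every later value is chosen generic over every subset of the earlier values, which excludes only countably many choices.

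At stage $n$, first extend $h$ so that its domain contains the $n$th point of $D$ and its range meets the $n$th rational interval. Let $G_n=\{x_1,\dots,x_k\}$ be the values assigned so far to points of $Q$, listed in order of assignment, and write $x_i=h(q_i)$.

Each $q_i$ is a limit of $Q$ from at least one side. Let $V_i$ be $(x_i-\delta,x_i)$ or $(x_i,x_i+\delta)$, according to that side. Here $\delta$ is less than half the smallest distance among $0$, $1$, and all values assigned so far.

Choose a rational $r$ with $\phi(G_n)-1/n<r<\phi(G_n)$. For $i=k,k-1,\dots,1$ in turn, genericity of $x_i$ gives a rational interval $J_i\subseteq V_i$ such that
$$(\{x_1,\dots,x_{i-1}\};J_i,\dots,J_k)\text{ is }r\text{-good}.$$
Thus $(\emptyset;J_1,\dots,J_k)$ is $r$-good. For $i=1,\dots,k$ in turn, we can therefore choose $y_i\in J_i$ such that
$$(\{y_1,\dots,y_i\};J_{i+1},\dots,J_k)\text{ is }r\text{-good}.$$
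There are uncountably many choices at each step, so the genericity rule can be respected. The set $G_n'=\{y_1,\dots,y_k\}$ satisfies
$$G_n'\cap G_n=\emptyset,\qquad \phi(G_n')>\phi(G_n)-1/n.\tag{3}$$
Assign each $y_i$ to a new point of $Q$ on the chosen side of $q_i$, close enough to $q_i$ that $h$ remains increasing. This ends stage $n$.

The resulting map has dense domain and dense range, so it extends to a reparametrization.

*Part 3: The price of $h(Q)$.* Let $E=h(Q)$ and $p=p_{t\mathbf 1_E}$. The sets $G_n$ increase to $E$, and (1) gives
$$\phi(G_n)\ge\phi(E)-t\,p(E\setminus G_n)\longrightarrow\phi(E).$$
Each $x\in E$ lies in $G_n$ for large $n$, and then $G'_n\subseteq E\setminus\{x\}$. By (3) and monotonicity, $\phi(E\setminus\{x\})=\phi(E)$. Hence $C(t\mathbf 1_E-\tau\mathbf 1_{\{x\}})$ is constant for $0\le\tau\le t$, and so $p(\{x\})=0$.

Since $E$ is countable, $p(E)=0$. Lemma 1(a) now gives $0\le\phi(\{x^*\})\le\phi(E)\le t\,p(E)=0$. $\square$

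## 4. A COST FUNCTION FOR TAME EVENTS

### 4.1. Why Atoms Must Be Treated Unequally

The practical cost function of Chen et al. [2013] penalizes point masses by the sum of their squares. It therefore assigns the same cost to $t\mathbf 1_S$ for every countably infinite set $S$. Deleting a point of $S$ does not change this cost, so a market belief at $t\mathbf 1_S$ would have to vanish on $S$, as in Part 3 above. For large $t$ this is incompatible with bounded loss. Their function thus cannot serve as a market maker once a single convergent sequence is added to the menu.

We instead reward atoms according to their position. Each dyadic interval has a quota, and the market pays a penalty for any shortfall. A lone atom can never fill a quota, so extra mass on an isolated point always reduces the penalty. The quotas are also summable, which limits the mass that fine scales can attract.

### 4.2. The Quota Cost Function

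A *cell* is a dyadic interval $[j2^{-i},(j+1)2^{-i})$, with the point $1$ added to the last cell of each length. List the cells as $I_1,I_2,\dots$ in order of nonincreasing length. If $j>n$, then $I_j$ is contained in $I_n$ or disjoint from it.

The quota of $I_n$ is $2^{-n}$. An atom of mass $u$ in $I_n$ earns the credit
$$\kappa_n(u)=\begin{cases}u,&0\le u\le2^{-n-1},\\ 2^{-n}-4^{-n-1}/u,&u\ge2^{-n-1}.\end{cases}$$
This function is concave and strictly increasing, and it is strictly concave on $[2^{-n-1},\infty)$. It satisfies $\kappa_n(u)\le u$ and $\kappa_n(u)<2^{-n}$.

Let $\mathcal M$ be the set of nonnegative summable families $m=(m_x)_{x\in\Omega}$. Write $m(Z)=\sum_{x\in Z}m_x$ and $|m|=m(\Omega)$. The total credit and the shortfall of cell $n$ are
$$s_n(m)=\sum_{x\in I_n}\kappa_n(m_x),\qquad d_n(m)=\big(2^{-n}-s_n(m)\big)_+.$$
Each $s_n$ is concave, and each $d_n$ is convex and nonnegative.

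Fix a nonatomic Borel probability measure $\nu$. For Theorem 1 we take $\nu=\lambda$. For a probability measure of the form $p=f\nu+\sum_xm_x\delta_x$, define
$$R(p)=\frac56-\int\sqrt f\,d\nu+|m|+\frac12\sum_{n\ge1}d_n(m)^2.$$
Taking the supremum over all such $p$, set
$$C(\ell)=\sup_p\ \int\ell\,dp-R(p).\tag{4}$$

**Theorem 4 (Quota Market Maker).** *Let $\mathcal A$ be any menu whose $\nu$-null events are scattered. Then (4) is a market maker for $\mathcal A$, with opening belief $\nu$ and worst-case loss at most $2$. As a function on all bounded Borel payoffs with the supremum norm, it is Fréchet differentiable at every $\ell\in B(\mathcal A)$.*

The proof depends on the following lemma, which we prove in Section 4.3.

**Lemma 3 (No Escape of Mass).** *Let $g:\Omega\to\mathbb R$ take finitely many values, with $\{g\ge-1\}$ scattered. Put*
$$H(m)=\sum_xg(x)m_x-\frac12\sum_nd_n(m)^2.$$
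*If $m^k\in\mathcal M$, $|m^k|\le1$, and $H(m^k)\to\sup_{\mathcal M}H$, then $(m^k)$ converges in total variation.*

*Proof of Theorem 4.* Since $0\le s_n(m)\le|m|$,
$$\tfrac12\,4^{-n}-2^{-n}|m|\ \le\ \tfrac12\,d_n(m)^2\ \le\ \tfrac12\,4^{-n}.$$
Summing over $n$ and using $0\le\int\sqrt f\,d\nu\le1$ gives $0\le R\le2$. Also $R(\nu)=0$, so $C(0)=0$. Taking $p=\delta_\omega$ in (4) gives $C(\ell)\ge\ell(\omega)-2$, which is the loss bound.

Fix $\ell\in B(\mathcal A)$. We show that every maximizing sequence $p^k=(f^k,m^k)$ in (4) converges in total variation.

Use the same formulas to extend the objective to nonnegative pairs $(f,m)$ of arbitrary finite total mass. The objective is concave, so its supremum over pairs of mass $r$ is a finite concave function of $r\ge0$. Let $c$ be a supergradient of this function at $r=1$, and subtract $c$ times the mass from the objective. Then $(f^k,m^k)$ is a maximizing sequence, now without a mass constraint, for
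$$\int\big(\sqrt f-(c-\ell)f\big)\,d\nu\ +\ H(m),\qquad\text{where }g=\ell-c-1.$$
This supremum is finite. The two terms involve separate variables, so each is bounded above and each approaches its own supremum.

Boundedness of the first term forces $\nu(\{\ell\ge c\})=0$. This event is on the menu, so it is scattered. It equals $\{g\ge-1\}$, and Lemma 3 shows that $m^k$ converges.

The function $w=c-\ell$ takes finitely many values, so it exceeds a positive constant $\nu$-almost everywhere. The identity
$$\sqrt f-wf=\frac1{4w}-w\Big(\sqrt f-\frac1{2w}\Big)^2$$
shows that $\sqrt{f^k}\to1/(2w)$ in $L^2(\nu)$. Hence $f^k$ converges in $L^1(\nu)$.

Thus every maximizing sequence converges. Interleaving two such sequences shows that they share a limit, a probability measure $p_\ell$. In particular $p_0=\nu$.

Differentiability now follows by the classical argument of Šmulyan. For any bounded Borel $b$, evaluating (4) along a maximizing sequence for $\ell$ gives
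$$C(\ell+b)\ge C(\ell)+\int b\,dp_\ell.$$
Conversely, let $0<\|b_k\|\to0$, and choose $q^k$ within $\|b_k\|^2$ of optimal for $\ell+b_k$. Then $(q^k)$ is a maximizing sequence for $\ell$, so
$$C(\ell+b_k)\le C(\ell)+\int b_k\,dq^k+\|b_k\|^2=C(\ell)+\int b_k\,dp_\ell+o(\|b_k\|).$$
These two inequalities give Fréchet differentiability and Properties 1–3. $\square$

Rescaling to $\beta C(\ell/\beta)$ gives loss at most $2\beta$, for any $\beta>0$.

The freedom to choose $\nu$ also shows why Theorem 1 needs invariance. Consider the menu generated by the intervals and the middle-thirds Cantor set. If $\nu$ is the average of Lebesgue measure and the Cantor distribution, every $\nu$-null event on this menu is finite, so Theorem 4 applies.

### 4.3. No Escape of Mass

*Proof of Lemma 3.* The supremum of $H$ is finite, since $H(m^k)$ is bounded.

*Part 1: Separating the atoms.* Convexity and nonnegativity of $d_n$ give
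$$H\Big(\frac{m+m'}2\Big)\ge\frac{H(m)+H(m')}2+\frac18\sum_n\big(d_n(m)-d_n(m')\big)^2.$$
Hence $d_n(m^k)$ converges to some $a_n\in[0,2^{-n}]$. By dominated convergence, $\sum_n|d_n(m^k)-a_n|\to0$. Call the cell $I_n$ *active* if $a_n>0$. Define
$$\Lambda_x(u)=g(x)u+\sum_{n:\,x\in I_n}a_n\kappa_n(u),\qquad\Lambda(m)=\sum_x\Lambda_x(m_x).$$

We claim that $\Lambda(m^k)\to\sup_{\mathcal M}\Lambda$. Fix $m\in\mathcal M$ and $\tau\in(0,1)$. Put $D=\max(1,|m|)$ and $\Delta_n^k=s_n(m)-s_n(m^k)$, so that $|\Delta_n^k|\le D$.

On $[0,\infty)$, the function $s\mapsto\frac12(2^{-n}-s)_+^2$ has a 1-Lipschitz derivative with values in $[-2^{-n},0]$. Together with concavity of $s_n$, this gives
$$\tfrac12d_n\big((1-\tau)m^k+\tau m\big)^2\le\tfrac12d_n(m^k)^2-\tau\,d_n(m^k)\Delta_n^k+\tau D\min(2^{-n},\tau D).$$
Summing over $n$, we obtain
$$\frac{\sup H-H(m^k)}\tau\ \ge\ \Lambda(m)-\Lambda(m^k)-D\sum_n|d_n(m^k)-a_n|-D\sum_n\min(2^{-n},\tau D).$$
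Letting $k\to\infty$ and then $\tau\to0$ gives $\liminf_k\Lambda(m^k)\ge\Lambda(m)$. This proves the claim. The supremum of $\Lambda$ is finite because $\Lambda(m^k)$ is bounded.

Comparing $m^k$ with the families obtained by changing one coordinate, or by deleting a set of coordinates, gives two consequences.

- **(A)** Every limit point of $(m_x^k)_k$ maximizes $\Lambda_x$ on $[0,\infty)$.
- **(B)** For every $Z\subseteq\Omega$, $\ \liminf_k\sum_{x\in Z}\Lambda_x(m_x^k)\ge0$.

*Part 2: Finitely many points are profitable at each resolution.* For $N\ge1$, put
$$g_N(x)=g(x)+\sum_{n\le N:\,x\in I_n}a_n,\qquad T_N=\{g_N\ge0\}.$$
The sets $T_N$ increase with $N$. They lie in $\{g\ge-1\}$, so they are scattered. We show that they are finite.

Fix $N$. Since $g_N$ takes finitely many values, $g_N\le-\eta$ off $T_N$ for some $\eta>0$. Choose $N'>N$ with $2^{-N'}\le\eta/2$. Let $Z_N$ consist of the points lying neither in $T_N$ nor in any active cell $I_n$ with $N<n\le N'$. For $x\in Z_N$ we have $\Lambda_x(u)\le-\eta u/2$, so (B) gives
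$$m^k(Z_N)\to0.\tag{5}$$

We claim that every isolated point $x$ of $T_N$ lies in an active cell of index greater than $N$. Suppose not, and choose $j>N'$ with $I_j\cap T_N=\{x\}$. A cell of index in $(N,N']$ that meets $I_j$ contains $x$, so it is inactive. Therefore $I_j\setminus\{x\}\subseteq Z_N$, and
$$s_j(m^k)\le\kappa_j(1)+m^k(Z_N).$$
By (5), $a_j\ge2^{-j}-\kappa_j(1)>0$. So $I_j$ is active, a contradiction.

For an isolated point $x$ of $T_N$ and $0\le u\le2^{-N-1}$,
$$\Lambda_x(u)=g_N(x)u+\sum_{n>N:\,x\in I_n}a_n\kappa_n(u).$$
By the claim this is strictly increasing in $u$, so (A) gives $\liminf_km_x^k\ge2^{-N-1}$. Since $|m^k|\le1$, the set $T_N$ has at most $2^{N+1}$ isolated points.

If anything remained after removing these finitely many points, the remainder would have an isolated point, which would also be isolated in $T_N$. Hence $T_N$ is finite, and the claim applies to all of its points.

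*Part 3: Each coordinate converges.* By (A), it suffices to show that each $\Lambda_x$ has at most one maximizer. If $x$ lies in infinitely many active cells, then $\Lambda_x$ is strictly concave. Otherwise, choose $N$ at least as large as the index of every active cell containing $x$. By Part 2, $x\notin T_N$. Then $\Lambda_x(u)\le g_N(x)u<0$ for $u>0$, and the only maximizer is $0$.

*Part 4: Almost all the mass stays on a finite set.* Fix $N$, with $N'$ and $Z_N$ as in Part 2. Choose $L\ge N'$ such that $2^{-L}\le a_n/2$ for every active cell $I_n$ with $N<n\le N'$. For such a cell and $x\in I_n\setminus T_L$,
$$\Lambda_x(u)\le\big(g_L(x)+2^{-L}\big)u-a_n\big(u-\kappa_n(u)\big)\le a_n\big(\kappa_n(u)-u/2\big).$$
Since $I_n$ is active, $s_n(m^k)<2^{-n}$ for large $k$. Applying (B) to $I_n\setminus T_L$ therefore gives
$$\limsup_km^k(I_n\setminus T_L)\le2\cdot2^{-n}.$$
These finitely many sets, together with $Z_N$, cover $\Omega\setminus T_L$. By (5),
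$$\limsup_km^k(\Omega\setminus T_L)\le2^{1-N}.$$
The set $T_L$ is finite and $N$ is arbitrary. With Part 3, this shows that $(m^k)$ is Cauchy in total variation. $\square$

## 5. CONCLUSION

We have determined how far point masses can take a bounded-loss market maker on $[0,1]$ when its menu is ordinal. It can trade the tame events and nothing more. Once all closed null sets are offered, its beliefs have densities with respect to a single measure, and all but countably many outcomes can be bought for free.

Our necessity arguments use countable additivity and Boolean closure of the menu. We do not know whether the boundary stays the same if feasibility is weakened to absence of arbitrage, or if traders may form only linear combinations of an invariant family of events. We also leave open whether the quota cost function can be evaluated efficiently on succinctly described portfolios.

## A. OMITTED PROOFS

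### A.1. Proof of Lemma 1

(a) Monotonicity follows from (1). The upper bound is (1) with $\ell=t\mathbf 1_E$ and $\ell'=0$.

(b) If $E$ is free, (1) gives $0\ge C(\ell)-\int\ell\,dp_\ell+t\,p_\ell(E)$ for every positive integer $t$, so $p_\ell(E)=0$. The converse follows from (a).

(c) For $b=\pm\mathbf 1_E$ and $\tau>0$,
$$C(\ell+\tau b)\ge C(\ell_n+\tau b)\ge C(\ell_n)+\tau\int b\,dp_{\ell_n}.$$
Let $n\to\infty$, divide by $\tau$, and let $\tau\to0$. This gives $\limsup_n\int b\,dp_{\ell_n}\le\int b\,dp_\ell$ for both signs.

(d) By (1), $C$ is 1-Lipschitz and $C(\ell+c)=C(\ell)+c$ for constants $c$. So the function $v\mapsto\pi\cdot v-C(\sum_iv_i\mathbf 1_{E_i})$ is continuous, and is unchanged when a constant is added to every coordinate. On $\{\max_iv_i=0\}$ it is at most $\pi\cdot v$ plus the loss bound, so it tends to $-\infty$ there as $\|v\|\to\infty$. It therefore attains its maximum on $\mathbb R^n$, and the first-order condition gives the result. $\square$

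### A.2. Proof of Lemma 2

We begin with a standard Baire category argument.

**Lemma 4 (Moving Meager Sets).** *Let $M\subseteq\Omega$ be meager, and let $K$ be closed with $0,1\in K$. Some reparametrization $h$ fixes $K$ pointwise and satisfies $M\cap h(M)=M\cap K$.*

*Proof.* It suffices to construct $h$ separately on each component $(a,b)$ of $\Omega\setminus K$. The increasing homeomorphisms of $[a,b]$ form a Baire space under uniform convergence. For compact nowhere dense sets $N,N'\subseteq(a,b)$, the condition $h(N)\cap N'=\emptyset$ is open.

It is also dense. Given $h$, cut $[a,b]$ at finitely many points outside $N$ into pieces with short images. On each piece, keep the endpoint values and redefine $h$ to send the part of $N$ in that piece into an interval missing $N'$.

Now cover $M\cap(a,b)$ by countably many compact nowhere dense subsets of $(a,b)$, and apply Baire's theorem to all pairs of them. $\square$

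Since finite sets are on every menu, Lemma 4 shows that for an ordinal menu,
$$M\in\mathcal A\text{ meager and }K\text{ closed}\quad\Longrightarrow\quad M\cap K\in\mathcal A.\tag{6}$$

*Proof of Lemma 2(a).* Intersecting the given Cantor set with a suitable interval gives a Cantor set in $(0,1)$. By Fact 1(d), all Cantor sets in $(0,1)$ are then on the menu. By (6), so are their closed subsets, and these include every closed nowhere dense subset of $[1/3,2/3]$. $\square$

*Proof of Lemma 2(b).* Suppose $E\in\mathcal A$ is not tame. Let $U$ be the union of the relatively open intervals in which $E$ is comeager, and $V$ the union of those in which it is meager. These sets are disjoint, and $E$ is comeager in $U$ and meager in $V$. By Fact 1(c), $U\cup V$ is dense. Put $\Gamma=\Omega\setminus(U\cup V)$.

We have $\Gamma\subseteq\overline U\cap\overline V$. Indeed, if an open interval misses $V$, then $U$ is dense in it, so $E$ is comeager in it and it lies in $U$. The same holds with $U$ and $V$ exchanged.

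*Case 1: $\Gamma$ is countable.* Then $U$ has countable boundary, so $E\triangle U$ is not scattered. Since $\Gamma$ is scattered, $(E\triangle U)\setminus\Gamma$ contains a nonempty set without isolated points. Choose an open interval $J$ that meets this set and lies inside $U$ or inside $V$. The set $M=J\cap(E\triangle U)$ equals $J\setminus E$ or $J\cap E$. It is on the menu, meager, and not scattered.

If $M$ is uncountable, it contains a Cantor set by Fact 1(b), and this set is on the menu by (6). If $M$ is countable, take a nonempty $P\subseteq M$ without isolated points. Then $M\cap\overline P$ is a copy of the rationals, and it is on the menu by (6).

*Case 2: $\Gamma$ is uncountable.* All but countably many points of $\Gamma$ are limits of $\Gamma$ from both sides. By Fact 1(b), there is a Cantor set $K\subseteq(0,1)$ consisting of such points. Let $W=[\min K,\max K]\setminus K$. We show that $W\in\mathcal A$, which implies $K\in\mathcal A$.

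In each component $(a,b)$ of $W$, the set $\Gamma$ accumulates at both ends, and hence so does $U$. Choose a strictly increasing sequence $(u_i)_{i\in\mathbb Z}$ with limits $a$ and $b$ such that $[u_{2i},u_{2i+1}]\subseteq U$ for all $i$. Let $h$ be a reparametrization that is the identity off $W$ and sends $u_i$ to $u_{i+1}$ in every component.

The event $E'=E\cup h(E)$ is comeager in $W$ and agrees with $E$ off $W$. Apply Lemma 4 to the meager set $W\setminus E'$ and the closed set $\Omega\setminus W$. This gives a reparametrization $h'$ with
$$E'\cup h'(E')=E\cup W.$$
So $E\cup W\in\mathcal A$. The same argument, with $V$ in place of $U$, gives $(\Omega\setminus E)\cup W\in\mathcal A$. The intersection of these two events is $W$. $\square$
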